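# How Many Gaussian Heads Does a Fixed Pretext Need? Thresholds in the Multitask Information Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an objective with a few Gaussian prediction heads stand in for an arbitrary task suite at every information budget? Stiles and Wornell showed that one head cannot. We allow several heads, each predicting a noisy linear function of a batch of independent inputs, and locate the point at which their obstruction ends. With three heads, distortion can exceed the optimum by a power of the maximum task SNR $L$, in a fixed dimension and for every batch size. With four heads, the factor falls to $L^{o(1)}$ in every fixed dimension. With five, one fixed pretext reproduces the optimal representation of any Gaussian suite to any prescribed accuracy, at all rates at once. Batching is necessary: no fixed number of heads avoids polynomial loss at a fixed batch size.

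## 1 Introduction

A pretext objective is useful when it is simpler than the tasks it replaces and still retains the information they need. Stiles and Wornell (2026) studied this requirement in a multitask version of the Gaussian information bottleneck (IB) (Tishby et al., 1999; Chechik et al., 2005). They found that optimal allocation priorities can reverse as the rate grows, which a single Gaussian target cannot imitate. For tasks of SNR at most $L$, their example forces a distortion ratio of order $\log L$, and their upper bound is of order $L/\log L$.

At the other extreme, a pretext with one head per task is optimal by definition. We ask about the range in between: *is some constant number of Gaussian heads enough for every suite?*

We let the encoder and the heads act on a batch of independent inputs. This is the usual block setting of source coding, and it does not change the optimal distortion per input. It does allow targets that combine several inputs, as mixup does in another context (Zhang et al., 2018). Our lower bounds include batch size one.

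The question turns out to involve the linear algebra of subspace arrangements. Triples of subspaces have finitely many indecomposable types (Gabriel, 1972), while quadruples have indecomposable types in every dimension (Gelfand and Ponomarev, 1970). The link between such arrangements and weighted log-determinants is familiar from Brascamp–Lieb theory (Bennett et al., 2008; Chindris and Derksen, 2019; Becker et al., 2024). Irreducible quadruples of projections with scalar sum are due to Kruglyak et al. (2002), and Mančinska et al. (2021) used their rigidity for constant-size quantum self-tests. We borrow that rigidity. The work here is to control the entire path of rate-constrained optimizers at finite noise. We know of no earlier bounds for pretexts with more than one head.

We prove one negative and two positive theorems. Three heads incur regret polynomial in $L$, even if they do not commute and have arbitrary weights and SNRs. Four heads always achieve subpolynomial regret, so the number three is sharp. Five heads make the regret arbitrarily small.

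## 2 From Single-Target to Multihead Pretexts

### 2.1 The Gaussian Benchmark

Let $X\sim\mathcal N(0,I_d)$. A *suite* consists of finitely many information matrices $H_t\succeq0$ and weights $\pi_t>0$ summing to one, with $\overline H=\sum_t\pi_tH_t\succ0$. Task $t$ predicts $H_t^{1/2}X$ plus standard Gaussian noise. A Gaussian representation with residual covariance $0\prec K\preceq I$ has distortion and rate

$$F(K)=\sum_t\pi_t\ln\det(I+H_tK),\qquad \rho(K)=-\ln\det K.$$

Dividing by $2\ln2$ converts both to bits. The function $F$ is increasing in the Loewner order, and $F(cK)\le cF(K)$ for $c\ge1$.

We use three results of Stiles and Wornell (2026, Proposition 1 and Appendices A and D).

1. The least distortion $F^*(R)$ of any encoder of rate at most $R$ is attained by a Gaussian encoder. Its covariance $K_R$ is unique, and $\rho(K_R)=R$.
2. $F$ is strictly convex along nonconstant geodesics $s\mapsto K^{1/2}e^{sY}K^{1/2}$, and $\{0\prec K\preceq I\}$ is geodesically convex. For $R>0$, $K_R$ minimizes $F+\lambda\rho$ on this set for some $\lambda>0$. In particular, $F^*$ is convex.
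3. With $\sigma_R=(\det\overline H)^{1/d}e^{-R/d}$, one has $K_R/\sigma_R\to\overline H^{-1}$ as $R\to\infty$.

### 2.2 Heads and Batches

Stack $n$ independent inputs into a vector $X^n$ in $\mathbb R^N=\mathbb R^n\otimes\mathbb R^d$, where $N=nd$. A *$k$-head pretext of batch size $n$* consists of $N\times N$ matrices $B_1,\dots,B_k\succeq0$ and weights $w_a>0$, with $\sum_aw_aB_a\succ0$. Head $a$ predicts $B_a^{1/2}X^n$ plus standard Gaussian noise. The objective is

$$\Phi(K)=\sum_aw_a\ln\det(I+B_aK).$$

Up to normalization of the weights, a pretext is itself a suite. Let $\widehat K_R$ be its optimal covariance at total rate $nR$. The encoder changes with $R$, but the heads and weights do not.

Each input in the batch is evaluated on the original suite. Writing $K_{ii}$ for the diagonal $d\times d$ blocks of $K$, define

$$\overline F(K)=\frac1n\sum_{i=1}^nF(K_{ii}),\qquad \operatorname{ratio}(\Phi)=\sup_{R\ge0}\frac{\overline F(\widehat K_R)}{F^*(R)}.$$

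Fischer's determinant inequality and convexity of $F^*$ show that the ratio is at least one. For $k=n=1$, it equals one plus the worst-rate relative regret of Stiles and Wornell.

For $L\ge2$, let $\mathcal S(d,L)$ be the set of suites with $H_t\preceq LI$ and $\overline H\succeq I/L$. Define

$$\Gamma_k(d,L)=\sup_{\mathcal S(d,L)}\ \inf_{n\ge1}\ \inf_{\Phi\text{ with }k\text{ heads}}\operatorname{ratio}(\Phi).$$

Since a head can be duplicated, $\Gamma_k$ is nonincreasing in $k$.

### 2.3 Why Should the Number of Heads Matter?

At a covariance $K$, define the *saturation matrices*

$$Q_a=I-(I+K^{1/2}B_aK^{1/2})^{-1},\qquad 0\preceq Q_a\prec I.$$

The unique minimizer $K(\lambda)$ of $\Phi+\lambda\rho$ over $0\prec K\preceq I$ is characterized by the first-order conditions

$$\sum_aw_aQ_a+\Lambda=\lambda I,\qquad \Lambda\succeq0,\qquad \Lambda(I-K)=0. \tag{1}$$

When residual SNRs are all far from one, each $Q_a$ is nearly a projection. Away from the boundary, (1) then asks for projections whose weighted sum is scalar. Three projections with given weights permit only finitely many scalars, in all dimensions combined. Four equally weighted projections permit infinitely many.

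## 3 The Obstruction Persists with Three Heads

### 3.1 Example: a ladder of increasingly precise tasks

Fix $d\ge2$ and integers $0=\alpha_0<\alpha_1<\dots<\alpha_J$ with consecutive gaps at least four. For large $\beta$, put $x=\beta^{3d}$ and

$$H_0=I,\qquad H_t=x^{\alpha_t}e_1e_1^\top\quad(1\le t\le J),\qquad \pi_t\propto x^{-3t}\quad(0\le t\le J). \tag{2}$$

The common task is reconstruction. The others ask for one feature, ever more rarely and ever more precisely. This suite lies in $\mathcal S(d,L)$ with $L=x^{\alpha_J}$.

**Theorem 1 (Three heads incur polynomial regret).** *There is an absolute $c>0$ with the following property. For every $d\ge2000$ and all sufficiently large $L$, there are a suite in $\mathcal S(d,L)$ of the form (2) and $33$ rates such that every pretext with at most three heads, of any batch size, satisfies*

$$\overline F(\widehat K_R)>L^{c/d^2}F^*(R)$$

*at one of these rates. Hence $\Gamma_3(d,L)\ge L^{c/d^2}$.*

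The proof tracks the distance $\varepsilon(\lambda)$ from the multiplier to a set of at most nine critical values. Between critical values, rate can grow only as fast as $\ln\varepsilon$ changes. On the other hand, $\varepsilon$ is controlled by the bulk of the coordinates. A three-head pretext therefore cannot repeatedly spend many bits on one feature while spending few on each of the rest. Appendix B makes this precise.

### 3.2 More Heads Do Not Help at a Fixed Batch Size

**Proposition 1 (Batching is necessary).** *Fix $k,n\ge1$ and $d\ge2$. There is $c=c(k,n,d)>0$ such that, for all sufficiently large $L$, some suite in $\mathcal S(d,L)$ forces ratio greater than $L^c$ on every $k$-head pretext of batch size $n$.*

In particular, no constant number of heads suffices in the original unbatched model, even for two-dimensional inputs. The proof is in Appendix B.4.

## 4 Four Heads Remove the Polynomial Loss

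Given covariances $I=\Sigma_0\succeq\Sigma_1\succeq\dots\succeq\Sigma_J\succ0$, arrange $n=2^J$ inputs along a path. Edge $i$ joins inputs $i$ and $i+1$. Give it the level $\ell(i)=J-\nu(i)$, where $2^{\nu(i)}$ is the largest power of two dividing $i$. Put $v_i^\pm=(e_i\pm e_{i+1})/\sqrt2$. For each parity and each sign, use a head of weight one:

$$B_{\mathrm{odd}}^\pm=\sum_{i\text{ odd}}v_i^\pm v_i^{\pm\top}\otimes\Sigma_{\ell(i)}^{-1},\qquad B_{\mathrm{even}}^\pm=\sum_{i\text{ even}}v_i^\pm v_i^{\pm\top}\otimes\Sigma_{\ell(i)}^{-1}. \tag{3}$$

These heads predict sums and differences of neighboring inputs. As the rate grows, the edges reach their noise floors one level at a time, and the path breaks into shorter pieces. Each piece length has its own marginal value per bit, so the encoder visits the prescribed covariances in order, up to constant factors.

**Theorem 2 (Four heads achieve subpolynomial regret).** *For all $d,J\ge1$ there is a constant $C(d,J)$ such that pretexts of the form (3) achieve the following.*

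*(a) For every suite and any $J$ prescribed rates, one pretext has $\overline F(\widehat K_R)\le C(d,J)F^*(R)$ at all of those rates.*

*(b) For every suite in $\mathcal S(d,L)$, one pretext has ratio at most $C(d,J)L^{4/J}$.*

*Consequently, $\Gamma_4(d,L)=L^{o(1)}$ as $L\to\infty$ for each fixed $d$.*

Part (a) has no dependence on SNR, in contrast to the failure of three heads on $33$ rates. See Appendix C for the proof.

## 5 When Five Heads Suffice

Suppose $\pi_t=n_t/n$ for integers $n_t$. Choose labels $t(1),\dots,t(n)$ so that task $t$ appears $n_t$ times. A single head can then ask task $t(i)$ of input $i$. On covariances $I_n\otimes K$, its objective is exactly $nF(K)$. Left alone, however, the encoder would specialize to a different task at each position in the batch. Four further heads prevent this.

**Lemma 1 (Rigid quadruple).** *For every $n\ge1$ there are orthogonal projections $P_1,\dots,P_4$ on $\mathbb R^n$ with $\sum_aP_a=(2-1/n)I$ such that only scalar matrices commute with all four.*

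This is one of the families of Kruglyak et al. (2002). Appendix D gives explicit matrices. Define

$$B_a=M\,P_a\otimes\overline H,\quad w_a=1\quad(a\le4),\qquad B_5=\bigoplus_{i=1}^nH_{t(i)},\quad w_5=\delta. \tag{4}$$

**Theorem 3 (Five heads reproduce every suite).** *Suppose $\pi_t=n_t/n$. For every $\eta\in(0,1]$ there are $\delta>0$ and $M<\infty$ such that the pretext (4) satisfies*

$$e^{-\eta}\,I_n\otimes K_R\ \preceq\ \widehat K_R\ \preceq\ e^{\eta}\,I_n\otimes K_R\qquad\text{for every }R\ge0.$$

*For arbitrary weights, the infimum of the ratio over five-head pretexts is one. Thus $\Gamma_5(d,L)=1$ for all $d$ and $L$.*

For $m$ equally weighted tasks, batch size $m$ suffices at every accuracy. The tasks need not commute. At a given rate and for large $M$, the first four heads are nearly indifferent among covariances $I_n\otimes K$ and penalize all others. The lightly weighted fifth head breaks the tie. At very high rates the first four heads are no longer indifferent, and the factor $\overline H$ makes their preference agree with that of the suite.

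Since (4) is itself a suite, the theorem also shows that five tasks can display the whole allocation path of any suite, including all of its strict reversals.

## 6 Concluding Remarks

In sufficiently large fixed dimension, polynomial regret is unavoidable exactly when the pretext has at most three heads. With five heads, knowing the deployment rate gives no advantage in the infimum.

The positive results concern population optima. They require knowledge of the suite, and Theorem 3 may use heads of very high SNR. We have not optimized the dimension or the exponent in Theorem 1. We also leave open whether four heads can achieve a bounded ratio, or even ratio one in the infimum. The least number of heads giving vanishing regret for every suite is therefore either four or five.

# Appendix

## A Estimates Along Geodesics

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Fix $K\succ0$ and a symmetric $Y$. Put $A_a=K^{1/2}B_aK^{1/2}$ and

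$$K_s=K^{1/2}e^{sY}K^{1/2},\qquad g(s)=\Phi(K_s),\qquad Q_a(s)=I-(I+e^{sY/2}A_ae^{sY/2})^{-1}.$$

**Lemma 2 (Derivatives).** *For $s\ge0$, with $Q_a=Q_a(s)$,*

$$g'(s)=\sum_aw_a\operatorname{tr}(Q_aY),\qquad g''(s)=\sum_aw_a\operatorname{tr}\big(Q_aY(I-Q_a)Y\big),$$

$$g''(s)\ge\sum_aw_a\operatorname{tr}\big(Q_a(I-Q_a)Y^2\big),\qquad g''(s)\ge e^{-2s\|Y\|}g''(0).$$

*Proof.* Consider one head. Differentiation gives the formula for $g'$ and the identity $2Q'=(I-Q)YQ+QY(I-Q)$, hence the formula for $g''$. The two sides of the first inequality differ by $\frac w2\|QY-YQ\|_F^2$. For the second, use

$$e^{-sY/2}Q(s)e^{-sY/2}=A^{1/2}(I+A^{1/2}e^{sY}A^{1/2})^{-1}A^{1/2}\succeq e^{-s\|Y\|}Q(0),$$

$$e^{sY/2}(I-Q(s))e^{sY/2}=(e^{-sY}+A)^{-1}\succeq e^{-s\|Y\|}(I-Q(0)).$$

The conjugating factors cancel in the trace, and $\operatorname{tr}(UYVY)$ is increasing in each of $U,V\succeq0$. ∎

The minimizer $K(\lambda)$ lies in the compact set $\{K\preceq I:\rho(K)\le\Phi(I)/\lambda\}$. By uniqueness it is continuous in $\lambda>0$. Comparing Lagrangians shows that its rate is nonincreasing in $\lambda$.

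**Lemma 3 (Two optimizers).** *If $\lambda>\lambda'>0$, $K=K(\lambda)$ and $K^{1/2}e^YK^{1/2}=K(\lambda')$, then, with $\Lambda$ from (1) at $K$,*

$$\int_0^1g''(s)\,ds+\operatorname{tr}\big(\Lambda(e^Y-I-Y)\big)\le(\lambda-\lambda')\,|\operatorname{tr}Y|.$$

*Both terms on the left are nonnegative.*

*Proof.* The geodesic satisfies $K_s\preceq I$, so optimality at its endpoint gives $g'(1)\le\lambda'\operatorname{tr}Y$. By (1), $g'(0)=\lambda\operatorname{tr}Y-\operatorname{tr}(\Lambda Y)$. Finally, $e^Y\preceq K^{-1}$ and $\Lambda K^{-1}=\Lambda$ give $\operatorname{tr}(\Lambda(e^Y-I))\le0$. Combine these three relations. ∎

## B Proofs of the Lower Bounds

### B.1 What a small ratio forces

For the suite (2) and $1\le j\le J$, define

$$\sigma_j=x^{-3j}\beta^{-2},\qquad R_j=\big(\alpha_j+3j(d-1)+\tfrac23\big)\ln x.$$

Thus $R_j$ is the rate of $K_j^\circ=\operatorname{diag}(x^{-\alpha_j}\beta^{-2},\sigma_j,\dots,\sigma_j)$.

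**Lemma 4 (Bulk spectrum).** *Let $\beta$ be sufficiently large in terms of $d$ and $\alpha_J$ only. Suppose $0\prec K\preceq I_N$, $\rho(K)=nR_j$ and $\overline F(K)\le\beta F^*(R_j)$. Then $\operatorname{tr}K\le nx\sigma_j$. At most $n$ eigenvalues of $K$ exceed $x\sigma_j$, and fewer than $2n$ are below $\sigma_j/x$.*

*Proof.* We may use the unnormalized weights $x^{-3t}$. At $K_j^\circ$, task $0$ contributes at most $d\sigma_j$. A task $1\le t\le j$ contributes at most $\sigma_jx^{-(j-t)}$. The remaining tasks contribute at most $2x^{-3j-3}\ln(1+L)\le\sigma_j$ in total. Hence $\overline F(K)\le(d+3)\beta\sigma_j$.

Task $0$, with $\ln(1+y)\ge y/2$ on $[0,1]$, gives $\operatorname{tr}K\le5N\beta\sigma_j\le nx\sigma_j$. This proves the first two claims. Task $j$ gives

$$\frac1n\sum_i\ln\big(x^{\alpha_j}(K_{ii})_{11}\big)\le\frac{d+3}\beta\le1.$$

Delete the first coordinate of each input from $K/\sigma_j$, and let $c_l$ be the eigenvalues of the remaining principal submatrix. Fischer's inequality and $\rho(K)=nR_j$ yield $\sum_l\ln c_l\ge-n(2\ln\beta+1)$. Jensen's inequality yields $\sum_l(\ln c_l)_+\le N\ln(1+5\beta)$. Therefore

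$$\sum_l(-\ln c_l)_+<3N\ln\beta=n\ln x.$$

So fewer than $n$ of the $c_l$ are below $1/x$. Interlacing proves the last claim. ∎

### B.2 A limit on rate growth for three heads

Let $W=w_1+w_2+w_3$. Let $\mathcal C$ consist of $W/2$ and the eight subset sums of $w_1,w_2,w_3$. Put $\varepsilon(\lambda)=\operatorname{dist}(\lambda,\mathcal C)$.

We use the classification of three subspaces, the $D_4$ case of Gabriel (1972). It states that a finite-dimensional space with three subspaces is a direct sum, not necessarily orthogonal, of systems of nine types. Eight types are one-dimensional, with each subspace zero or the whole line. The ninth is a plane with three distinct lines.

**Lemma 5 (Many unsaturated directions).** *Suppose $0\preceq Q_a\preceq I$ for $a=1,2,3$, and $\Lambda=\lambda I-\sum_aw_aQ_a\succeq0$ on $\mathbb R^p$. If $\varepsilon=\varepsilon(\lambda)>0$, then the four matrices $\Lambda$ and $w_aQ_a(I-Q_a)$ together have at least $p/12$ eigenvalues above $\varepsilon/8$.*

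*Proof.* Let $r$ be this count, and suppose $p>12r$. Round the eigenvalues of $Q_a$ to the nearest of $0$ and $1$, obtaining a projection $P_a$. Since $\min(q,1-q)\le2q(1-q)$,

$$\sum_aw_aP_a=\lambda I+E+G,\qquad\|E\|\le\tfrac78\varepsilon,\qquad\operatorname{rank}G\le r.$$

Decompose the system of ranges of the $P_a$. Some type of dimension $u\in\{1,2\}$ has multiplicity $s>ur$, since otherwise $p\le8r+4r$. Let $u_a$ be its subspace dimensions. Then $\mu=\sum_aw_au_a/u$ belongs to $\mathcal C$.

Identify the sum of these $s$ copies with $\mathbb R^u\otimes\mathbb R^s$. Requiring $\mathbb R^u\otimes v\subseteq\ker G$ imposes at most $ur$ linear conditions on $v$, so there is a solution $v\ne0$. Let $\Pi$ be the orthogonal projection onto $\mathbb R^u\otimes v$. This subspace meets the range of $P_a$ in dimension at least $u_a$, so $\operatorname{tr}(\Pi P_a)\ge u_a$. Taking traces against $\Pi$ gives $\mu\le\lambda+\frac78\varepsilon$.

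The ranges of the $I-P_a$ form the dual system. It contains $s$ copies of a type with subspace dimensions $u-u_a$. The same argument gives $W-\mu\le W-\lambda+\frac78\varepsilon$. Thus $|\lambda-\mu|<\varepsilon$, a contradiction. ∎

Applied to every leading block, Lemma 5 is an isoperimetric bound. A Cheeger-type level-set argument turns it into a curvature bound.

**Lemma 6 (Curvature).** *Under the hypotheses of Lemma 5 on $\mathbb R^N$, every symmetric $Y$ satisfies*

$$(\operatorname{tr}Y)^2\le\frac{C_1N}{\varepsilon}\,\mathcal E(Y),\qquad \mathcal E(Y)=\lambda\operatorname{tr}Y^2-\sum_aw_a\operatorname{tr}(Q_aYQ_aY),$$

*where $C_1$ is an absolute constant.*

*Proof.* Take $Y=\operatorname{diag}(y_i)$. Put $c_{ij}=\sum_aw_a(Q_a)_{ij}^2$ and $\kappa_i=\lambda-\sum_jc_{ij}\ge0$. Then

$$\mathcal E(Y)=\sum_{i<j}c_{ij}(y_i-y_j)^2+\sum_i\kappa_iy_i^2.$$

Replacing $y_i$ by $|y_i|$ does not increase this, so assume $y_1\ge\dots\ge y_N\ge0$. Pad $Y$ and the $Q_a$ with zeros to size $2N+1$. The hypotheses still hold and $\mathcal E$ is unchanged.

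For $p\le2N$, the leading $p\times p$ blocks $Q_a^{(p)}$ satisfy the hypotheses of Lemma 5. The four matrices in that lemma sum to $E_p=\lambda I-\sum_aw_a(Q_a^{(p)})^2$. Hence $E_p\succeq0$ has at least $p/48$ eigenvalues above $\varepsilon/8$. By interlacing, its leading block of size $p'=p-\lfloor p/96\rfloor$ has at least $p/96$ such eigenvalues. Taking the trace of that block,

$$\sum_{i\le p'}\Big(\kappa_i+\sum_{j>p}c_{ij}\Big)\ge\frac{p\varepsilon}{768},\qquad\text{so}\qquad y_{p'}-y_{p+1}\le\sqrt{\frac{768\,\mathcal E(Y)}{p\varepsilon}}.$$

Sum over $p\le2N$. For $i\le N$, the increment $y_i-y_{i+1}$ appears on the left whenever $i\le p\le i+\lfloor i/96\rfloor$, hence at least $i/96$ times. Therefore $\frac1{96}\sum_iy_i\le2\sqrt{2N}\sqrt{768\,\mathcal E(Y)/\varepsilon}$. ∎

**Lemma 7 (Rate growth).** *There is an absolute $C_0\ge1$ such that, for every three-head pretext and every interval $[\lambda',\lambda]\subset(0,\infty)$ disjoint from $\mathcal C$,*

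$$\rho(K(\lambda'))-\rho(K(\lambda))\le C_0N\int_{\lambda'}^{\lambda}\frac{du}{\varepsilon(u)}.$$

*Proof.* First suppose the matrix $Y$ of Lemma 3 has $\|Y\|\le1$. By Lemma 2, $\int_0^1g''\ge g''(0)/3$. Also $e^Y-I-Y\succeq Y^2/3$. By (1), $\mathcal E(Y)=g''(0)+\operatorname{tr}(\Lambda Y^2)$. Lemma 3 thus gives $\mathcal E(Y)\le3(\lambda-\lambda')|\operatorname{tr}Y|$. By Lemma 6, the rate increment $|\operatorname{tr}Y|$ is at most $3C_1N(\lambda-\lambda')/\varepsilon(\lambda)$.

By continuity, this estimate applies to every cell of a sufficiently fine partition of the interval. Sum over the cells and refine the partition. ∎

### B.3 Proof of Theorem 1

Take $J=33$ and $\alpha_t=Tt$, where $T=\lceil11C_0d\rceil$. Consecutive rates then differ by $\Delta=(T+3d-3)\ln x$. Suppose a three-head pretext has distortion at most $\beta F^*(R_j)$ at every $R_j$.

Write $K^{(j)}=\widehat K_{R_j}=K(\lambda_j)$ and $\varepsilon_j=\varepsilon(\lambda_j)$. The $\lambda_j$ strictly decrease. They lie in $(0,W)$, because $\Lambda$ in (1) is singular when $K\ne I$.

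**Claim.** *If $l\in\{j-1,j+2\}$ and $j,j+1,l\in\{1,\dots,33\}$, then*

$$\varepsilon_l\le8x^{10}\Delta\,(\lambda_j-\lambda_{j+1}). \tag{5}$$

*Proof of the claim.* By Lemma 4, the eigenvalues of $K^{(j)}$ in $[\sigma_j/x,x\sigma_j]$ account for a subspace of codimension at most $3n$. Since $\sigma_{j+1}=x^{-3}\sigma_j$, every consecutive pair satisfies

$$x^{-5}\le\frac{v^\top K^{(j+1)}v}{v^\top K^{(j)}v}\le x^{-1} \tag{6}$$

on a subspace of codimension at most $6n$.

Let $K_s$ be the geodesic from $K^{(j)}$ to $K^{(j+1)}$, with generator $Y$. Let $\Pi$ be the spectral projection of $Y$ for $[-5\ln x,-\ln x]$. By (6), $\Pi$ has corank at most $12n$. Also $Y^2\succeq\Pi$ and $|\operatorname{tr}Y|=n\Delta$.

Put $\xi=\Delta(\lambda_j-\lambda_{j+1})$. By Lemmas 2 and 3, there is $s\in[0,1]$ with

$$\sum_a\operatorname{tr}\big(\Pi\,w_aQ_a(s)(I-Q_a(s))\,\Pi\big)\le g''(s)\le n\xi.$$

The three compressions together have at most $n$ eigenvalues above $\xi$. By interlacing, the three uncompressed matrices have at most $n+36n=37n$. Their eigenvalues are $w_a\phi(b)$, where $\phi(b)=b/(1+b)^2$ and $b$ ranges over the eigenvalues of $B_a^{1/2}K_sB_a^{1/2}$.

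On $(K^{(j)})^{-1/2}\operatorname{range}\Pi$, the quadratic form $K_s$ is within a factor $x^5$ of both endpoints. Applying (6) once more, $K_s$ and $K^{(l)}$ agree within a factor $y=x^{10}$ on a subspace of codimension at most $r=18n$. Taking preimages shows the same for $B_a^{1/2}K_sB_a^{1/2}$ and $B_a^{1/2}K^{(l)}B_a^{1/2}$. By Courant–Fischer, their decreasing eigenvalue lists satisfy

$$b_{i+r}\le y\,b_i',\qquad b'_{i+r}\le y\,b_i.$$

The set $\{b:w_a\phi(b)>y\xi\}$ is empty or an interval $(1/z,z)$. In the latter case $w_a\phi>\xi$ on $(1/(yz),yz)$. The indices with $b_i'\in(1/z,z)$ are consecutive. All but the first $r$ and the last $r$ of them have $b_i\in(1/(yz),yz)$.

It follows that, at $K^{(l)}$, the matrices $w_aQ_a(I-Q_a)$ have at most $37n+6r=145n$ eigenvalues above $y\xi$. The matrix $\Lambda$ there has rank at most $n$, because at most $n$ eigenvalues of $K^{(l)}$ exceed $x\sigma_l<1$. Since $146n<N/12$, Lemma 5 forces $\varepsilon_l/8\le y\xi$. This is (5). ∎

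The interval $[0,W]$ is covered by at most $16$ closed intervals on which $\varepsilon$ is affine with slope $\pm1$. One of them contains three consecutive multipliers $\lambda_{j-1}>\lambda_j>\lambda_{j+1}$. There are two cases.

- If the slope is $+1$, then $0<\lambda_j-\lambda_{j+1}\le\varepsilon_j$. Take $l=j-1$.
- If the slope is $-1$, then $0<\lambda_{j-1}-\lambda_j\le\varepsilon_j$. Take $l=j+1$.

In both cases (5) gives $\varepsilon_j<\varepsilon_l\le8x^{10}\Delta\,\varepsilon_j$. Applying Lemma 7 between $\lambda_j$ and $\lambda_l$, and dividing by $n$, yields

$$T\ln x\le\Delta\le C_0d\ln(\varepsilon_l/\varepsilon_j)\le C_0d\,\big(10\ln x+\ln(8\Delta)\big).$$

This is false once $x$ is large in terms of $d$. The ratio therefore exceeds $\beta=L^{1/(99dT)}$ at some $R_j$. ∎

### B.4 Proof of Proposition 1

Fix $k,n,d$. For a pretext, consider the set of $u=e^{-nR}\in(0,1)$ at which

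$$(\operatorname{tr}\widehat K_R)^{n(d+1)}>\det\widehat K_R. \tag{7}$$

The matrix $\widehat K_R$ is characterized by $0\prec K\preceq I$, $\det K=u$, and (1) for some $\lambda>0$. These sets are therefore the fibers of a single semialgebraic set, parameterized by $(B_a,w_a)_a$. The fibers of a semialgebraic set have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3). Call this bound $m=m(k,n,d)$.

In (2), choose gaps from $\{5,7\}$ so that $\alpha_j-6j$ takes the value $2d+3$ at least $m+1$ times, with a visit to $-(2d+3)$ between successive ones. Suppose the ratio is at most $\beta$, and take $x\ge n$.

Lemma 4 and $N\ge2n$ give $\sigma_j/x\le\operatorname{tr}\widehat K_{R_j}\le nx\sigma_j$. Thus $|\log_x\operatorname{tr}\widehat K_{R_j}+3j|\le2$, and

$$\left|\frac1n\log_x\frac{(\operatorname{tr}\widehat K_{R_j})^{n(d+1)}}{\det\widehat K_{R_j}}-(\alpha_j-6j)\right|<2d+3.$$

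The set defined by (7) then has more than $m$ components, a contradiction. Hence the ratio exceeds $\beta=L^{1/(3d\alpha_J)}$. ∎

## C Proof of the Four-Head Guarantee

In this appendix, $C$ denotes constants that depend only on $d$ and $J$.

### C.1 Following a nested chain

**Lemma 8 (Tracking).** *Put $R_j=\rho(\Sigma_j)$. The pretext (3) satisfies $\widehat K_R\preceq C\,I_n\otimes\Sigma_j$ whenever $j<J$ and $R_j\le R\le R_{j+1}$. For $R\ge R_J$ it satisfies $\widehat K_R\preceq Cs\,I_n\otimes\Sigma_J$, where $s=e^{-(R-R_J)/d}$.*

*Proof.* For each head $a$, let $\Pi_a^j$ be the sum of $v_i^\pm v_i^{\pm\top}\otimes I_d$ over its edges of level at least $j$. This is a projection. The edges of level at least $j$ form disjoint paths with $p=2^{J-j+1}$ vertices each. Put $\mu_j=2-2/p$, which strictly decreases in $j$. Write $Z|_\Pi$ for the compression of $Z$ to the range of $\Pi$.

*Step 1: a Brascamp–Lieb bound.* Every $Z\succ0$ satisfies

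$$\sum_a\ln\det\big(Z|_{\Pi_a^j}\big)\ge\mu_j\ln\det Z-C. \tag{8}$$

To see this, number the vertices of each path $1,\dots,p$. A positive diagonal rescaling sends the lines of $e_i\pm e_{i+1}$ to those of $\sqrt{1-i/p}\,e_i\pm\sqrt{i/p}\,e_{i+1}$. The four projections onto the rescaled subspaces sum to $\mu_jI$. For these projections, (8) holds with $C=0$, because Jensen's inequality gives $\ln\det(Z|_\Pi)\ge\operatorname{tr}(\Pi\ln Z)$. Undoing the rescaling changes each log-determinant by a constant.

*Step 2: a lower bound on the objective.* The case $j=0$ is trivial, so let $1\le j<J$. Put $K_*=I_n\otimes\Sigma_j$ and $\widehat K_R=K_*^{1/2}e^YK_*^{1/2}$. Then $\operatorname{tr}Y=-n(R-R_j)$. Because the chain is nested, the saturation matrices at $K_*$ obey

$$\tfrac12\Pi_a^j\preceq Q_a\preceq\tfrac12(I+\Pi_a^{j+1}).$$

Split $Y=Y_+-Y_-$ into positive and negative parts. Put $U=(e^{Y_+}-I)^{1/2}$ and $V=(I-e^{-Y_-})^{1/2}$, so that $e^Y-I=U^2-V^2$. Head $a$ contributes $\ln\det(I+Q_a(e^Y-I))$ to $\Phi(\widehat K_R)-\Phi(K_*)$. Sylvester's identity and a Schur complement give

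$$\det\big(I+Q_a(U^2-V^2)\big)=\det\begin{pmatrix}I+UQ_aU&-UQ_aV\\VQ_aU&I-VQ_aV\end{pmatrix}\ge\det(I+UQ_aU)\det(I-VQ_aV).$$

Here $I+UQ_aU\succeq\frac12(I+U\Pi_a^jU)$ and $I-VQ_aV\succeq\frac12(I-V\Pi_a^{j+1}V)$. The right side is therefore at least

$$4^{-N}\det\big(e^{Y_+}|_{\Pi_a^j}\big)\det\big(e^{-Y_-}|_{\Pi_a^{j+1}}\big).$$

By (8),

$$\Phi(\widehat K_R)-\Phi(K_*)\ge\mu_j\operatorname{tr}Y_+-\mu_{j+1}\operatorname{tr}Y_--C. \tag{9}$$

*Step 3: a competitor.* Choose $\Sigma$ on the segment from $\Sigma_j$ to $\Sigma_{j+1}$ with $\rho(\Sigma)=R$. We have

$$\Phi(I_n\otimes\Sigma)=2\sum_i\ln\det(I+\Sigma_{\ell(i)}^{-1}\Sigma).$$

No term increases when $\Sigma_j$ is replaced by $\Sigma$. There are $n\mu_{j+1}/2$ edges of level at least $j+1$. For each of them $\Sigma\succeq\Sigma_{\ell(i)}$, so its term decreases by at least $R-R_j-d\ln2$. Optimality of $\widehat K_R$ gives

$$\Phi(\widehat K_R)-\Phi(K_*)\le\mu_{j+1}\operatorname{tr}Y+C.$$

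Together with (9), this gives $(\mu_j-\mu_{j+1})\operatorname{tr}Y_+\le C$. Hence $\widehat K_R\preceq CK_*$.

*Step 4: rates beyond $R_J$.* Put $K_*=I_n\otimes\Sigma_J$ and $Z=K_*^{-1/2}\widehat K_RK_*^{-1/2}$. All four matrices $K_*^{1/2}B_aK_*^{1/2}$ are at most $I$, and the two odd ones are complementary projections. Fischer's inequality and optimality give

$$\ln\det(I+Z)\le\Phi(\widehat K_R)\le\Phi(sK_*)\le4Ns.$$

Thus $\|Z\|\le e^{4Ns}-1\le e^{4N}s$. ∎

### C.2 A nested family of near-optimal covariances

**Lemma 9 (Nested family).** *Every suite has a continuous, Loewner-nondecreasing family $0\prec\Sigma(\lambda)\preceq I$, $\lambda>0$, with limits $0$ and $I$ at the two ends, such that $F(\Sigma(\lambda))\le e^dF^*(\rho(\Sigma(\lambda)))$.*

*Proof.* The function $F(K)+\lambda(\rho(K)+\operatorname{tr}K)$ is strictly geodesically convex on $K\succ0$. Its stationary points are the fixed points of

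$$K\mapsto(I+G(K)/\lambda)^{-1},\qquad G(K)=\sum_t\pi_tH_t^{1/2}(I+H_t^{1/2}KH_t^{1/2})^{-1}H_t^{1/2}.$$

(Weber and Sra (2022) study a related iteration for Brascamp–Lieb constants.) This map is nondecreasing in both $K$ and $\lambda$. Its iterates from $I$ decrease. After the first step they lie between $(I+\overline H/\lambda)^{-1}$ and $(I+G(I)/\lambda)^{-1}$, where $G(I)\succ0$. They therefore converge to the unique minimizer $\Sigma(\lambda)$. Monotonicity and the limits follow, and continuity follows from uniqueness.

Let $R=\rho(\Sigma(\lambda))$, and note that $K_R\succeq e^{-R}I$. If $R\le d$, then $\Sigma(\lambda)\preceq I\preceq e^dK_R$, which suffices. Otherwise put $K=K_R^{1-d/R}\preceq e^dK_R$. Then $\rho(K)+\operatorname{tr}K\le R$, so minimality gives $F(\Sigma(\lambda))\le F(K)\le e^dF^*(R)$. ∎

### C.3 Proof of Theorem 2

For (a), take the members of this family at the prescribed rates, using $I$ at rate zero, and apply Lemma 8.

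For (b), note that for $K\preceq I$,

$$F(K)\ge\frac{\operatorname{tr}(\overline HK)}{1+L}\ge\frac{\operatorname{tr}K}{2L^2}. \tag{10}$$

Put $\tau=1/(2L^3)$, so that $\tau<F(I)\le dL$. Put $\theta=(F(I)/\tau)^{1/J}\le(2dL^4)^{1/J}$. Choose $\Sigma_1,\dots,\Sigma_J$ from the family with $F(\Sigma_j)=\theta^{-j}F(I)$. For $R_j\le R\le R_{j+1}$, Lemmas 8 and 9 give

$$\overline F(\widehat K_R)\le C\theta F(\Sigma_{j+1})\le C\theta e^dF^*(R).$$

Now let $R\ge R_J$ and $s=e^{-(R-R_J)/d}$. By (10), $\Sigma_J\preceq I/L$, so $\operatorname{tr}(\overline H\Sigma_J)\le2F(\Sigma_J)=2\tau$. Lemma 8 then gives $\overline F(\widehat K_R)\le2Cs\tau$.

It remains to show that $F^*(R)\ge e^{-d}s\tau$. We may assume $F^*(R)\le s\tau$. Then (10) gives $K_R/s\preceq I$, and this matrix has rate $R_J$. Hence $F^*(R)\ge sF(K_R/s)\ge sF^*(R_J)\ge e^{-d}s\tau$. ∎

## D Proof of the Five-Head Guarantee

### D.1 Proof of Lemma 1

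For $1\le i<n$, define unit vectors

$$u_i^\pm=\sqrt{\frac{n-i}{2n}}\,e_i\pm\sqrt{\frac{n+i}{2n}}\,e_{i+1}.$$

Let $P_1$ and $P_2$ project onto the spans of the $u_i^+$ and of the $u_i^-$ with $i$ odd. Define $P_3$ and $P_4$ likewise with $i$ even, and add $e_1e_1^\top$ to $P_4$. Within each projection the vectors have disjoint supports. In $\sum_aP_a$ the off-diagonal entries cancel, and diagonal entry $i$ equals $(n-i)/n+(n+i-1)/n=2-1/n$.

The matrix $P_1+P_2$ is diagonal. Its entries are $1-i/n$ for odd $i$ and $1+(i-1)/n$ for even $i$, and these are all distinct. A matrix commuting with all four projections is therefore diagonal. For every $i<n$, either $P_1$ or $P_3$ has a nonzero $(i,i+1)$ entry, so the matrix is scalar. ∎

### D.2 Proof of Theorem 3

Here $c,C>0$ depend only on the suite and on $n$. They do not depend on $R$, $\eta$, $\delta$ or $M\ge1$. The case $R=0$ is trivial, so fix $R>0$ and put $K_*=I_n\otimes K_R$.

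**Scales.** Let $\sigma=\sigma_R$ and $A=K_R^{1/2}\overline HK_R^{1/2}/\sigma$. The high-rate limit of Section 2.1 gives $A\to I$ as $R\to\infty$. Combined with $e^{-R}I\preceq K_R\preceq I$ on bounded ranges, it gives

$$cI\preceq A\preceq CI,\qquad K_R\preceq C\sigma I,\qquad\sigma\le C$$

for all $R$. Define

$$q=\frac{M\sigma}{1+M\sigma}\ge c\sigma,\qquad S=M\sigma A(I+M\sigma A)^{-1},\qquad\gamma=q(1-q)+\delta\sigma.$$

The saturation matrices at $K_*$ are $Q_a=P_a\otimes S$ for $a\le4$. Comparing eigenvalues,

$$S\succeq cqI,\qquad I-S\succeq c(1-q)I,\qquad\|S-qI\|\le Cq(1-q)\|A-I\|.$$

The matrix $Q_5$ is block diagonal, with $\|Q_5\|\le C\sigma$ and $I-Q_5\succeq cI$. The average $\overline Q$ of its blocks is the $\pi$-weighted saturation matrix of the original suite at $K_R$. In particular $\overline Q\succeq c\sigma I$.

Given $\delta$, choose $R_0$ so that $\|A-I\|\le\delta$ for $R\ge R_0$. Then choose $M$ so that $1-q\le\delta^2\sigma$ for $R\le R_0$. In both ranges,

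$$\|S-qI\|\le C\delta\gamma. \tag{11}$$

**A test direction.** Write $\widehat K_R=K_*^{1/2}e^ZK_*^{1/2}$. Both covariances have rate $nR$, so $\operatorname{tr}Z=0$. It suffices to prove $\|Z\|_F\le\eta$. Suppose otherwise, and put

$$Y=\eta Z/\|Z\|_F,\qquad g(s)=\Phi(K_*^{1/2}e^{sY}K_*^{1/2}).$$

Geodesic convexity gives $g(1)\le g(0)$ and $e^Y\preceq K_*^{-1}$. Decompose $Y=Y_0+Y_1$ orthogonally, where $Y_0=I_n\otimes\frac1n\sum_iY_{ii}$.

**Curvature.** Write $\Pi_a=P_a\otimes I_d$. For $a\le4$ we have $Q_a\succeq cq\Pi_a$ and $2(I-Q_a)\succeq(I-\Pi_a)+c(1-q)I$. By Lemma 2, these four heads contribute at least

$$cq\sum_a\|(I-\Pi_a)Y\Pi_a\|_F^2+cq(1-q)\|Y\|_F^2$$

to $g''(0)$. The sum is a nonnegative quadratic form in $Y$ that vanishes exactly when $Y$ commutes with every $\Pi_a$. By Lemma 1, this happens exactly when $Y_1=0$. The sum is therefore at least $c\|Y_1\|_F^2$.

The fifth head contributes at least

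$$c\delta\|Q_5^{1/2}Y\|_F^2\ge c\delta\big(\tfrac12\|Q_5^{1/2}Y_0\|_F^2-\|Q_5^{1/2}Y_1\|_F^2\big)\ge c\delta\sigma\|Y\|_F^2-C\delta\sigma\|Y_1\|_F^2,$$

where we used $\operatorname{tr}(Q_5Y_0^2)=\operatorname{tr}((I_n\otimes\overline Q)Y_0^2)$. For $\delta$ below a constant, it follows that

$$g''(0)\ge c\gamma\eta^2+c\sigma\|Y_1\|_F^2. \tag{12}$$

**Slope.** Since $\operatorname{tr}Y=0$ and $\sum_aP_a=(2-1/n)I$,

$$g'(0)=(2-\tfrac1n)\operatorname{tr}\big((I_n\otimes(S-qI))Y\big)+\delta\operatorname{tr}\big((I_n\otimes\overline Q)Y\big)+\delta\operatorname{tr}(Q_5Y_1).$$

Condition (1) for the original suite reads $\overline Q=\lambda I-\Lambda$, with $\Lambda\succeq0$ and $\Lambda(K_R^{-1}-I)=0$. Since $Y\preceq e^Y-I\preceq K_*^{-1}-I$, the middle term is nonnegative. By (11),

$$g'(0)\ge-C\delta\gamma-C\delta\sigma\|Y_1\|_F. \tag{13}$$

**Conclusion.** As $\|Y\|\le1$, Lemma 2 gives $g(1)-g(0)\ge g'(0)+g''(0)/(2e^2)$. Insert (12) and (13). The terms involving $Y_1$ satisfy

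$$c\sigma\|Y_1\|_F^2-C\delta\sigma\|Y_1\|_F\ge-C\delta^2\sigma\ge-C\delta\gamma.$$

Hence $g(1)-g(0)\ge\gamma(c\eta^2-C\delta)$. This is positive when $\delta$ is a sufficiently small multiple of $\eta^2$, a choice that does not depend on $R$. This contradicts $g(1)\le g(0)$ and proves the matrix inequalities.

For arbitrary weights, choose rational weights $\pi'$ with $e^{-\eta}\le\pi_t'/\pi_t\le e^\eta$. Let $F'$ and $K_R'$ be the corresponding objective and optimizer, and apply the construction to $\pi'$. At every rate,

$$\overline F(\widehat K_R)\le e^\eta F(K_R')\le e^{2\eta}F'(K_R')\le e^{2\eta}F'(K_R)\le e^{3\eta}F^*(R).$$

Letting $\eta\downarrow0$ completes the proof. ∎
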